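\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=2.6cm]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=red]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cO}{\mathcal O}
\newcommand{\cL}{\mathcal L}
\newcommand{\cH}{\mathcal H}
\newcommand{\cY}{\mathscr Y}
\newcommand{\bA}{\mathbf A}
\newcommand{\bB}{\mathbf B}
\newcommand{\bW}{\mathbf W}
\newcommand{\one}{\mathbf 1}
\newcommand{\uV}{\underline V}
\newcommand{\e}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\osc}{osc}

\begin{document}

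\title{\bf Turnpike Property of Finite-Population Mean-Field Linear-Quadratic Control Problems with a Hidden Regime}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\paragraph{Abstract.}
A planner controls $N$ linear agents in $\R^n$, with mean-field interaction and quadratic cost, and does not observe their common regime. The jump rates of the regime may depend on the population. The control affects what is learned about the regime, so this is a dual control problem. We assume nondegenerate additive noise, regime-independent input matrices, positive definite weights, positive rates, nondegenerate initial data, $N\ge n+3$, and an identifiability condition. The last is generic for up to $1+n(n-1)/2$ regimes, and an external signal allows more. We prove that the optimal control exists, is unique, and is a smooth feedback. Under a stabilizability condition, the value is affine in the horizon up to an exponentially small error, and the optimal pairs have the strong exponential turnpike property under a suitable coupling of the Brownian motions. The constants may depend on $N$. For constant rates, stabilizability is also necessary for the expansion of the value. The proof rests on a symmetry: modulo rotations of the agents, the degenerate Bellman equation becomes elliptic.

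\section{Introduction}

Let $\mathcal M=\{1,\dots,m_0\}$ with $m_0\ge2$. On a complete probability space $(\Omega,\mathscr F,\PP)$ we are given $n$-dimensional Brownian motions $W^1,\dots,W^N$, a $d$-dimensional Brownian motion $W^0$, an $\mathcal M$-valued variable $\alpha(0)$ with law $p$, and a Poisson random measure $\mathsf N$. They are independent, and $\mathbb F=\{\mathscr F_t\}$ is the usual filtration they generate. Consider the system
\begin{equation}\label{state}
\begin{cases}
dX^\nu=\big[A(\alpha)X^\nu+\bar A(\alpha)\bar X+Bu^\nu+\bar B\bar u+b(\alpha)\big]dt+dW^\nu,& X^\nu(0)=x^\nu,\quad 1\le\nu\le N,\\
dY=g(\alpha)dt+dW^0,&Y(0)=0.
\end{cases}
\end{equation}
Here $X^\nu\in\R^n$, $u^\nu\in\R^m$, and $\bar X,\bar u$ are the averages over $\nu$. We write $\Sigma=\frac1N\sum_\nu(X^\nu-\bar X)(X^\nu-\bar X)^\top$. The regime $\alpha$ jumps from $i$ to $j$ at rate $\lambda_{ij}(\bar X,\Sigma)$ and is constructed by thinning $\mathsf N$. Put $\lambda_{ii}=-\sum_{j\ne i}\lambda_{ij}$. The external signal $Y$ is optional, and the main case is $d=0$. A constant invertible diffusion matrix can be reduced to \eqref{state} by a change of coordinates.

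The cost is $J_T(x,p;u)=\E\int_0^T\ell_{\alpha}(X,u)dt$, where
\[
\ell_i(x,u)=\frac1N\sum_{\nu}\binom{x^\nu}{u^\nu}^{\!\top}G(i)\binom{x^\nu}{u^\nu}
+\binom{\bar x}{\bar u}^{\!\top}\bar G(i)\binom{\bar x}{\bar u}+l_i(\bar x,\bar u)
\]
and each $l_i$ is affine. Set $A_1=A$, $A_2=A+\bar A$, and likewise for $B$ and $G$. The following is assumed throughout.

\medskip\noindent{\bf(A1).} The matrices $G_1(i),G_2(i)$ are symmetric positive definite. For $i\neq j$, the function $\lambda_{ij}$ is smooth and bounded, has bounded gradient, and satisfies $\lambda_{ij}\ge\lambda_*>0$.
\medskip

A configuration $x$ is \emph{regular} if $\Sigma(x)>0$. We call $(x,p)$ an \emph{initial pair} if $x$ is regular and all $p_j>0$. An $\mathbb F$-progressive control with $\E\int_0^T|u|^2dt<\infty$ is \emph{admissible} if it is also progressive for the usual filtration $\{\cY_t\}$ of the resulting $(X,Y)$.

\medskip\noindent{\bf Problem (H-LQ)$_T$.} Given an initial pair, minimize $J_T(x,p;u)$ over admissible controls. The infimum is denoted by $V(T,x,p)$.
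\medskip

Suppose instead that the regime is an observed Markov chain and the population is a continuum. Mei, Rachev and Wang \cite{MRW}, following \cite{MWY1,MWY2}, showed that stabilizability then gives a pair $(X_\infty,u_\infty)$, independent of $T$, which approximates the optimal pair up to time $t$ with mean-square error of order $e^{-\beta(T-t)}$. This is the \emph{strong turnpike property}. Their feedback uses the current regime, which in many applications has to be inferred from the population. We ask whether the turnpike survives this inference.

Turnpike theory began in economics \cite{vN,DSS}. For stochastic LQ problems it was developed in \cite{SWY}, for mean-field problems in \cite{SY}, and for finite populations with common noise in \cite{BJ}. Further LQ variants, including partially observed ones, are listed in \cite{HLWX}. The standard tool is convergence of Riccati equations. Long-time results for fully observed nondegenerate diffusions, without Riccati equations, are in \cite{Ich,HMR,Con}.

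Problem (H-LQ)$_T$ belongs to neither class. The speed of learning depends on the state, which the control steers. This is Feldbaum's dual effect \cite{Fel}, and it destroys the LQ structure. Moreover, when $d=0$ the state and the posterior are driven by the same noise, so the Bellman equation is degenerate everywhere. For linear systems with hidden jump parameters, \cite{CZ,BDY} prove stability of particular filter-based controls. General theory gives optimal controls in a wide sense \cite{FP}, and strict-sense ones can fail to exist in adaptive problems \cite{BKR}. Ergodic dynamic programming under partial observation is studied in \cite{Bor}, and a McKean--Vlasov problem with hidden switching in \cite{FPR}. We know of no exponential turnpike theorem for the exact optimizers of a dual control problem.

We use two more assumptions.

\medskip\noindent{\bf(A2).} There are matrices $\Theta_k(i)$ and $P_k(i)>0$ such that, with $\widehat A_k(i)=A_k(i)+B_k\Theta_k(i)$,
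\[
\sum_j\lambda_{ij}(\bar x,\Sigma)P_k(j)+P_k(i)\widehat A_k(i)+\widehat A_k(i)^\top P_k(i)\le-I
\quad\text{for all }i,\ \bar x,\ \Sigma\text{ and }k=1,2.
\]

\noindent{\bf(A3).} (a) $N\ge n+3$, and the $m_0$ points $\big(A(i)-A(i)^\top,\,g(i)\big)$ are affinely independent.

(b) For $i\ne j$ there are $k\in\{1,2\}$ and $r\ge1$ with $A_k(i)^rB_k\ne A_k(j)^rB_k$.
\medskip

For constant rates, (A2) is the stabilizability condition of \cite{MRW,MWeY} for additive noise. It refers to a planner who \emph{sees} the regime. For $N\ge n+3$ and $m_0\le1+d+n(n-1)/2$, condition (A3) holds on an open dense set of coefficients. For two regimes and no signal, the independence in (a) says only that $A(1)-A(2)$ is not symmetric. It holds for any $A$ if there is an arbitrarily weak signal with affinely independent levels. Our results are as follows.

\medskip
$\bullet$ {\bf Finite horizon} (Theorem \ref{finite}). Under (A1) and (A3), there is exactly one optimal control. It is a smooth feedback of the state and the posterior.

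\smallskip
$\bullet$ {\bf Turnpike} (Theorems \ref{value} and \ref{main}). Under (A1)--(A3), $V(T,x,p)=\gamma T+h(x,p)+O(e^{-\beta T})$. The optimal pair can be coupled with a pair whose law does not depend on $T$, so that
\begin{equation}\label{STP}
\E\Big(|X_T(t)-X_\infty(t)|^2+\int_0^t|u_T(s)-u_\infty(s)|^2ds\Big)\le Ke^{-\beta(T-t)},\qquad 0\le t\le T.
\end{equation}
On $[s,t]$, the path of the mean, covariance and posterior is within $K(e^{-\beta s}+e^{-\beta(T-t)})$ of a stationary process in total variation.

\smallskip
$\bullet$ {\bf Necessity} (Proposition \ref{nec}). For constant rates, under (A1) and (A3), the expansion of $V$ holds if and only if (A2) does.
\medskip

There is no smallness assumption on the noise, the rates, or the differences between regimes. On the other hand, the constants may depend on $N$. The two systems in \eqref{STP} share $(\alpha(0),\mathsf N)$, but not their Brownian motions. The multiplicative noise, random forcing and switching input matrices of \cite{MRW} are not covered.

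The new ingredient is Lemma \ref{rot}. The problem is invariant under orthogonal transformations of the agent index that fix the mean. An infinitesimal transformation of this kind leaves $(\bar X,\Sigma)$ unchanged, but the filter reads it as evidence, because the likelihood contains the stochastic area swept by the population. Hence the diffusion of $(\bar X,\Sigma,\text{posterior})$ is elliptic. For the same reason, a change of control can be exchanged for a rotation of the agents and a change of measure, with the posterior left intact. We combine this with classical parabolic estimates and the contraction argument of Hairer and Mattingly \cite{HM}. Coupling is used to compare solutions of Bellman equations in \cite{HMR,Con}.

Section \ref{sec2} solves the finite-horizon problem. Section \ref{sec3} studies the limit $T\to\infty$ of the Bellman equation. Section \ref{sec4} proves the turnpike property, and Section \ref{sec5} concludes. The positive constants $K,c,\beta$ may change from line to line and never depend on $T$ or $t$. Until Section \ref{sec4} they do not depend on the initial pair.

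\section{Optimal Control for Problem (H-LQ)$_T$}\label{sec2}

In this section we assume (A1) and (A3).

\subsection{The Filter}

Regard $x=(x^1,\dots,x^N)$ as an $n\times N$ matrix, and $u$ as an $m\times N$ matrix. The dot and $|\cdot|$ denote the Euclidean (Frobenius) product and norm. Let $\one=(1,\dots,1)^\top\in\R^N$ and $\Pi=\one\one^\top/N$. As in \cite{MWeY}, split $x=x_1+x_2$ with $x_1=x(I-\Pi)$ and $x_2=x\Pi$. Put
\[
\bA_ix=\sum_{k=1}^2A_k(i)x_k,\quad \bB u=\sum_{k=1}^2B_ku_k,\quad a_i(x)=\bA_ix+b(i)\one^\top,\quad H_i(x)=(a_i(x),g(i)).
\]
Write $W=(W^1,\dots,W^N)$ and $\bW=(W,W^0)$. For a probability vector $p$, let $a_p=\sum_ip_ia_i$, and define $H_p,\ell_p$ in the same way. We use the weights
\[
\phi(x)=1+|x|^2,\qquad \psi(x)=1+\tr(x_1x_1^\top)^{-1},\qquad \rho(x,p)=\phi(x)+\sum_jp_j^{-1}.
\]
After adding a constant to the running cost, we may assume
\begin{equation}\label{coer}
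c\,(\phi(x)+|u|^2)\le\ell_i(x,u)\le K(\phi(x)+|u|^2).
\end{equation}

Let $u$ be admissible and $\pi_j(t)=\PP(\alpha(t)=j\mid\cY_t)$. By the filtering theorem of \cite{FKK}, the innovation $d\widehat\bW=d\bW+(H_\alpha-H_\pi)(X)dt$ is a $\{\cY_t\}$-Brownian motion, and
\begin{equation}\label{sep}
\begin{cases}
dX=(a_\pi(X)+\bB u)dt+d\widehat W,\\
d\pi_j=\sum_i\pi_i\lambda_{ij}\,dt+\pi_j(H_j-H_\pi)(X)\cdot d\widehat\bW .
\end{cases}
\end{equation}
Also $J_T=\E\int_0^T\ell\,dt$, where $\ell$ abbreviates $\ell_\pi(X,u)$. A \emph{controlled solution} is any solution of \eqref{sep} from an initial pair, on any filtered space, with a Brownian motion $\widehat\bW$ and a square-integrable progressive $u$. We still call its filtration $\{\cY_t\}$.

Let $I$ be an interval of length $|I|\le1$. Gronwall's lemma, applied in either direction of time, gives
\begin{equation}\label{gron}
\phi(X(t))\le K\Big(\phi(X(s))+|I|\int_I|u|^2+(\osc_I\widehat W)^2\Big),\qquad s,t\in I.
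\end{equation}
Averaging over the starting time and using \eqref{coer}, we get
\begin{equation}\label{gron2}
\E\Big[\sup_{[s,s+1]}\phi(X)\Bigm|\cY_s\Big]\le K\,\E\Big[\int_s^{s+1}\ell\Bigm|\cY_s\Big].
\end{equation}

\subsection{Rotations of the Agents}

Let $\mathcal G$ be the group of orthogonal $N\times N$ matrices $O$ with $O\one=\one$. For $O\in\mathcal G$,
\[
a_i(xO)=a_i(x)O,\qquad \bB(uO)=(\bB u)O,\qquad \ell_i(xO,uO)=\ell_i(x,u).
\]
The $\mathcal G$-orbits of regular configurations are the fibres of the submersion $x\mapsto(\bar x,\Sigma)$. This map has the smooth section $x=\bar x\one^\top+(N\Sigma)^{1/2}E$, where $EE^\top=I$ and $E\one=0$. We identify invariant functions of $(x,p)$ with functions of
\[
z=(\bar x,\Sigma,p)\in\cO:=\R^n\times\{\Sigma>0\}\times\Big\{p:\ p_j>0,\ \textstyle\sum_jp_j=1\Big\}.
\]
The set $\cO$ is open and convex in its affine hull. Write $Z=(\bar X,\Sigma,\pi)$. A feedback $\kappa$ is \emph{equivariant} if $\kappa(xO,p)=\kappa(x,p)O$ for $O\in\mathcal G$.

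\begin{lemma}\label{rot}
For regular $x$ and $y\in\R^{m_0}$, there are $\eta\in\R^d$ and a skew-symmetric $N\times N$ matrix $\Xi$ with $\Xi\one=0$, both smooth in $(x,y)$, such that
\[
H_j(x)\cdot(x\Xi,\eta)-y_j\quad\text{does not depend on }j.
\]
Moreover $|\eta|\le K|y|$, $|x\Xi|\le K|y|\psi(x)^{1/2}$ and $|\Xi|\le K|y|\psi(x)$.
\end{lemma}

\begin{proof}
For a skew-symmetric $n\times n$ matrix $\Gamma$ we have $A(j)\cdot\Gamma=\frac12(A(j)-A(j)^\top)\cdot\Gamma$. By (A3)(a), we can therefore choose such a $\Gamma$ and an $\eta$, linear in $y$, so that $A(j)\cdot\Gamma+g(j)\cdot\eta-y_j$ does not depend on $j$. Put
\[
S=x_1x_1^\top,\qquad \Xi=x_1^\top S^{-1}\Gamma S^{-1}x_1 .
\]
Since $x_1\one=0$ and $x_2x_1^\top=0$, we have $\Xi\one=0$, $x\Xi=\Gamma S^{-1}x_1$, and
\[
a_j(x)\cdot x\Xi=\tr\big(A(j)x_1x_1^\top S^{-1}\Gamma^\top\big)=A(j)\cdot\Gamma .
\]
The bounds follow from $|S^{-1}x_1|^2=\tr S^{-1}$.
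\end{proof}

\begin{proposition}
On invariant functions, the generator of \eqref{sep} with $u=0$ is an elliptic operator $\cL$ on $\cO$ with smooth coefficients.
\end{proposition}

\begin{proof}
The generator commutes with $\mathcal G$, so it induces a second-order operator on $\cO$. The coefficients are smooth, as one sees on the section above. A noise direction $(v,\eta)$ moves $x$ by $v$ and moves $p_j$ by $p_j(H_j-H_p)\cdot(v,\eta)$. Ellipticity means that the induced moves span the tangent space of $\cO$. Their $(\bar x,\Sigma)$-components are arbitrary, because $x\mapsto(\bar x,\Sigma)$ is a submersion. The direction $(x\Xi,\eta)$ of Lemma \ref{rot} does not move $(\bar x,\Sigma)$. It moves $p_j$ by $p_j(y_j-p\cdot y)$, which is an arbitrary tangent vector to the simplex.
\end{proof}

For a smooth invariant $\Phi$, completion of the square gives
\begin{equation}\label{square}
\ell_p(x,u)+\bB u\cdot\nabla_x\Phi=\cH(z,\nabla\Phi)+|u-\kappa^\Phi(x,p)|_p^2 .
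\end{equation}
Here $|\cdot|_p^2$ is the part of $\ell_p$ quadratic in $u$, which is equivalent to $|\cdot|^2$ uniformly in $p$. The minimizer $\kappa^\Phi$ is smooth and equivariant, with $|\kappa^\Phi|\le K(\phi^{1/2}+|\nabla_x\Phi|)$. The function $\cH$ is a quadratic polynomial in the $z$-gradient $\nabla\Phi$, with coefficients smooth in $z$. The Bellman equation is
\begin{equation}\label{HJB}
\partial_T\Phi=\cL\Phi+\cH(z,\nabla\Phi).
\end{equation}

We recall three classical facts. Let $D\Subset D'\Subset\cO$ be smooth convex domains. On $D'$ the operator $\cL$ is uniformly elliptic and can be written in divergence form.

\smallskip\noindent(E1) Equation \eqref{HJB} on $(0,\infty)\times D'$, with zero initial and boundary data, has a smooth solution that is continuous up to the boundary. For any bounded classical solution on a cylinder, all derivatives are bounded on compact subsets in terms of the supremum norm \cite[Ch.~V]{LSU}.

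\smallskip\noindent(E2) If $\Phi\ge0$ and $\partial_T\Phi\le\cL\Phi+K\Phi$ on $(s,s+1]\times D'$, then $\sup_D\Phi(s+1,\cdot)\le K'\int_s^{s+1}\!\int_{D'}\Phi$, with $K'$ independent of $\Phi$ and $s$ \cite[Ch.~VI]{Lie}.

\smallskip\noindent(E3) Let a diffusion with generator $\cL+v(t,z)\cdot\nabla$, $v$ smooth, start in $D$. At time $1$ its law dominates $c$ times Lebesgue measure on $D$. The constant $c>0$ depends only on $\cL,D,D'$ and a bound for $v$ on $[0,1]\times D'$ \cite{Aro}.

\subsection{Estimates near the Boundary}

\begin{lemma}\label{bdry}
{\rm(i)} For $1\le q<3/2$, $0<t\le1$ and every $x$, we have $\E\psi(x+W(t))^q\le K_qt^{-q}$.

{\rm(ii)} For every controlled solution, $Z$ stays in $\cO$. The drift of $y=1/\pi_j$ is at most
\begin{equation}\label{ydrift}
-\lambda_*y^2+K\phi(X)y .
\end{equation}

{\rm(iii)} For every $R$ there is a compact $\mathcal K_R\subset\cO$ with the following property. If $t\ge1$ and a controlled solution satisfies $\E\int_{t-1}^t\ell\le R$, then $\PP(Z(t)\in\mathcal K_R)\ge1/2$.
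\end{lemma}

\begin{proof}
(i) In an orthonormal basis of $\one^\perp$, $x_1$ is an $n\times(N-1)$ matrix. Each diagonal entry of $(x_1x_1^\top)^{-1}$ is the inverse squared distance from one row to the span of the others. For $x+W(t)$, given the other rows, this distance is the norm of a Gaussian vector with covariance $tI$ in dimension $N-n\ge3$. Its moment of order $-2q$ is at most $K_qt^{-q}$, whatever the mean.

(ii) The drift of $X$ is square integrable, so the law of $X$ is absolutely continuous with respect to Wiener measure. Under Wiener measure, $x_1x_1^\top$ is a Wishart process with $N-1\ge n+1$ degrees of freedom, and it stays positive definite \cite{Bru}. The drift of $y$ is $-y^2\sum_i\pi_i\lambda_{ij}+y|H_j-H_\pi|^2$, and $\sum_i\pi_i\lambda_{ij}\ge\lambda_*-K\pi_j$. This gives \eqref{ydrift}. Thus $y\exp(-K\int\phi)$ is a local supermartingale, and $y$ does not explode.

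(iii) By \eqref{gron2}, $\E\phi(X(t))\le KR$. Let $\PP_0$ be the law of Brownian motion on $[t-1,t]$ started with the law of $X(t-1)$. The entropy of the law of $X$ relative to $\PP_0$ is at most $\frac12\E\int_{t-1}^t|a_\pi+\bB u|^2\le KR$. By (i), $\PP_0(\psi>r)\le K/r$ at time $t$. The entropy inequality then gives, for large $r$,
\[
\PP\big(\psi(X(t))>r\big)\le\frac{KR+\log2}{\log(r/K)} .
\]
By \eqref{ydrift} and concavity, the drift of $s\mapsto\log(1+s^2y(t-1+s))$ is at most
\[
K\phi+\frac{2sy-\lambda_*s^2y^2}{1+s^2y}\le K\phi+\frac1{\lambda_*}.
\]
Hence $\E\log(1+y(t))\le K(R+1)$. Since the sublevel sets of $\rho+\psi$ are compact in $\cO$, the three estimates prove (iii).
\end{proof}

\begin{corollary}\label{minor}
Let $\E\int_{t-1}^t\ell\le R$. Suppose that on $[t,t+1]$ the control is a smooth equivariant feedback, possibly time-dependent, bounded by $R\rho^4$. Then for each $D\Subset\cO$, the law of $Z(t+1)$ dominates $c(R,D)>0$ times Lebesgue measure on $D$.
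\end{corollary}

\begin{proof}
Enlarge $D$ to a smooth convex domain containing $\mathcal K_R$. On $[t,t+1]$, $Z$ has a generator of the form in (E3), with $v$ bounded on compact sets in terms of $R$. Apply (E3) on the event $\{Z(t)\in\mathcal K_R\}$.
\end{proof}

\subsection{The Optimal Control}

\begin{theorem}\label{finite}
Suppose (A1) and (A3) hold. Then $V$ is invariant, is smooth on $(0,\infty)\times\cO$, and solves \eqref{HJB}. Put $\kappa_T=\kappa^{V(T,\cdot)}$. Problem (H-LQ)$_T$ has a unique optimal control, and it is given by
\[
u_T(t)=\kappa_{T-t}(X_T(t),\pi_T(t)).
\]
For every controlled solution and all stopping times $\sigma\le\sigma'\le T$,
\begin{equation}\label{DP}
\E\Big[\int_\sigma^{\sigma'}\!\ell+V(T-\sigma',Z(\sigma'))\Bigm|\cY_\sigma\Big]
=V(T-\sigma,Z(\sigma))+\E\Big[\int_\sigma^{\sigma'}\!|u-\kappa_{T-t}|_\pi^2dt\Bigm|\cY_\sigma\Big].
\end{equation}
\end{theorem}

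\begin{proof}
Exhaust $\cO$ by smooth convex domains $D_r$, and let $\Phi_r$ be the solution on $D_r$ from (E1). Since $\cH(z,0)\ge0$, the maximum principle gives $\Phi_r\ge0$. It\^o's formula up to the exit from $D_r$, with \eqref{square} and $\ell\ge0$, gives $\Phi_r(T,z)\le J_T(x,p;u)$ for every admissible $u$. The zero control costs at most $KTe^{KT}\phi$. By (E1), a subsequence of $\Phi_r$ converges to a smooth solution $\Phi$ of \eqref{HJB} with $0\le\Phi\le V\le KTe^{KT}\phi$.

Insert the feedback $\kappa^{\Phi(T-t,\cdot)}$ into \eqref{state} and the second equation of \eqref{sep}, with $d\widehat\bW=d\bW+(H_\alpha-H_\pi)dt$. The coefficients are locally Lipschitz. So there is a unique solution up to $\sigma_r$, the minimum of $T-1/r$ and the exit time of $Z$ from $D_r$. Let $\sigma_\infty=\lim\sigma_r$. The equation for $\pi$ can be rewritten as a locally Lipschitz equation driven by $(X,Y)$, so $\pi$ and $\sigma_r$ are adapted to the observations. Thus the feedback, followed by zero after $\sigma_r$, is admissible. By pathwise uniqueness, $\pi$ is its filter up to $\sigma_r$.

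It\^o's formula and $\Phi\ge0$ give $\E\int_0^{\sigma_r}\ell\le\Phi(T,z)$. Hence the feedback followed by zero after $\sigma_\infty$ is also admissible. Lemma \ref{bdry}(ii) forces $\sigma_\infty=T$. The cost of this control is at most $\Phi(T,z)$, so $V=\Phi$ and the control is optimal.

For any controlled solution, $V(T-t,Z(t))+\int_0^t\ell-\int_0^t|u-\kappa|_\pi^2$ is a local martingale. The first two terms are dominated by an integrable variable and the third is monotone. This gives \eqref{DP}. By \eqref{DP}, every optimal control satisfies the feedback relation. Pathwise uniqueness for the closed loop then gives uniqueness.
\end{proof}

\section{Asymptotic Behavior of the Optimal Controls}\label{sec3}

In this section we assume (A1)--(A3).

\subsection{Stabilizability}

We first need one stabilizing control that does not use the regime. The construction, a small test input with identification on short blocks, is a standard device of adaptive control.

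\begin{lemma}\label{stab}
For every initial pair there is a control, admissible on every $[0,T]$, such that
\[
\E\big(\phi(X(t))+|u(t)|^2\big)\le K\big(e^{-\beta t}\phi(x)+1\big).
\]
\end{lemma}

\begin{proof}
By (A3)(b), there is $v\in\R^{m\times N}$ such that the sequences $(\bA_i^r\bB v)_{r\ge0}$ are distinct for distinct $i$. Put $\boldsymbol\Theta_ix=\sum_k\Theta_k(i)x_k$. Fix a small $\tau>0$, and let $t_l=l\tau$ and $\widehat\alpha_0=1$. On $I_l=[t_l,t_{l+1})$ use
\[
u(t)=\boldsymbol\Theta_{\widehat\alpha_l}X(t_l)+\tau|X(t_l)|\,v\,1_{\{t\ge t_l+\tau/2\}} .
\]
Let $\xi_i$ solve $\dot\xi_i=\bA_i\xi_i+\bB u$ on $I_l$, with $\xi_i(t_l)=X(t_l)$. Let $\widehat\alpha_{l+1}$ be the least $i$ minimizing $\sup_{I_l}|X-\xi_i|$. This control is admissible.

Let $i\ne j$ and $X(t_l)\neq0$. Suppose that $\xi_i\equiv\xi_j$. Then the responses without the step agree on the first half of $I_l$, and hence on all of $I_l$ by analyticity. So the step responses agree too, contrary to the choice of $v$. By homogeneity and compactness,
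\[
\sup_{I_l}|\xi_i-\xi_j|\ge c_\tau|X(t_l)|,\qquad i\neq j .
\]
If $\alpha$ does not jump in $I_l$, then $\sup_{I_l}|X-\xi_\alpha|\le K(1+\osc_{I_l}W)$. Write $\phi_l=\phi(X(t_l))$, $\chi_l=1_{\{\widehat\alpha_l\ne\alpha(t_l)\}}$ and $\E_l=\E[\,\cdot\mid\mathscr F_{t_l}]$. It follows that $\E_l\chi_{l+1}\le K\tau+K_\tau\phi_l^{-2}$. Since $\E_l\phi_{l+1}^2\le K\phi_l^2$, we obtain
\begin{equation}\label{err}
\E_l[\chi_{l+1}\phi_{l+1}]\le K\sqrt\tau\,\phi_l+K_\tau .
\end{equation}

Let $\mathbf P(t)=\sum_kX_k\cdot P_k(\alpha)X_k$. By (A2), its drift is at most $-\frac12\phi+K+K|u-\boldsymbol\Theta_\alpha X|^2$. On $I_l$ we have $\E_l|u-\boldsymbol\Theta_\alpha X|^2\le K(\chi_l+\tau)\phi_l$ and $\E_l\phi\ge(1-K\sqrt\tau)\phi_l$. So, for small $\tau$,
\[
\E_l\mathbf P(t_{l+1})\le\mathbf P(t_l)-\tfrac\tau3\phi_l+K_0\tau\chi_l\phi_l+K,
\]
with $K_0$ independent of $\tau$. Put $U_l=\mathbf P(t_l)+K_0\tau\chi_l\phi_l$. By \eqref{err}, $\E_lU_{l+1}\le U_l-\frac\tau4\phi_l+K_\tau$ when $\tau$ is small enough. Since $1+U_l$ is comparable to $\phi_l$, iteration proves the lemma.
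\end{proof}

\subsection{Estimates Uniform in the Horizon}

Let $\uV(T)=\inf_{z\in\cO}V(T,z)$. Both $V$ and $\uV$ are nondecreasing in $T$.

\begin{proposition}\label{rel}
For all $T\ge0$, we have $\uV(T+1)-\uV(T)\le K$ and $0\le V(T,\cdot)-\uV(T)\le K\phi$.
\end{proposition}

\begin{proof}
\emph{Step 1: increments.} Lemma \ref{stab} gives $V(T,\cdot)\le K(T+\phi)$, so we may assume $T\ge1$. Choose $z$ with $V(T,z)\le\uV(T)+1\le K(1+T)$. Along its optimal process put $f(s)=\E\int_{T-s}^T\ell$. By \eqref{DP} and \eqref{coer},
\[
f(s)=\E V(s,Z(T-s))\le K_1\big(s+f'(s)\big)\quad\text{for a.e. }s.
\]
Thus $(e^{-s/K_1}f)'\ge-se^{-s/K_1}$, and $e^{-1/K_1}f(1)\le e^{-T/K_1}f(T)+K_1^2\le K$. By \eqref{gron2}, $\E\phi(X(T))\le K$. Extending the control by zero gives $\uV(T+1)\le\uV(T)+K$.

\emph{Step 2: near-minimizers fill a set of positive measure.} Let $s\ge0$, and choose $z$ with $V(s+2,z)\le\uV(s+2)+1$. By \eqref{DP} and Step 1, its optimal process satisfies
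\[
\E\int_0^1\ell+\E\big[V(s+1,Z(1))-\uV(s)\big]\le K,
\]
and both integrands are nonnegative. By Lemma \ref{bdry}(iii), there is $z^*$, in a compact set independent of $s$, with $V(s+1,z^*)\le\uV(s)+2K$. Fix $D\Subset D'\Subset\cO$ containing that compact set.

On $D'$ we have $\cH\ge-K(1+|\nabla V|^2)$. By ellipticity, for a large fixed $\mu$ the function $\Phi=\exp(-\mu(V-\uV(s)))$ satisfies $\partial_T\Phi\le\cL\Phi+K\Phi$ there. It is nonincreasing in $T$, and $\Phi(s,\cdot)\le1$. So (E2) gives $\int_{D'}\Phi(s,\cdot)\ge c$. Hence, for some $K_2$, all the sets
\[
\mathcal A_s=\{z\in D':V(s,z)\le\uV(s)+K_2\}
\]
have Lebesgue measure at least $c/2$.

\emph{Step 3: induction.} Use the control of Lemma \ref{stab} on $[0,L-1]$ and zero on $[L-1,L]$. For a large fixed $L\ge2$,
\[
\E\phi(X(L))\le\tfrac12\phi(x)+K_3,\qquad \E\int_0^L\ell\le K_4\phi(x).
\]
By Corollary \ref{minor} and Step 2, there is $\vartheta>0$ with $\PP(Z(L)\in\mathcal A_s)\ge\vartheta$ for all $s$, whenever $\phi(x)\le4K_3$. Put $M_1=4(K_2+K_4)$ and $M_2=M_1K_3/\vartheta$.

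We claim that $V(T,\cdot)\le\uV(T)+M_1\phi+M_2$. This holds for $T\le L$. Suppose it holds for $T-L$. Then
\[
V(T-L,\cdot)\le\uV(T)+K_2+M_1\phi+M_2\big(1-1_{\mathcal A_{T-L}}\big),
\]
and \eqref{DP} gives
\[
V(T,z)-\uV(T)\le M_1\phi+M_2+M_1\big(K_3-\tfrac14\phi\big)-\vartheta M_21_{\{\phi\le4K_3\}}\le M_1\phi+M_2 .\qedhere
\]
\end{proof}

\begin{lemma}\label{mom}
There is $\delta\in(0,1)$ such that every optimal process satisfies, for $0\le s\le t\le T$,
\begin{align}
\E\Big[\Big(\sup_{[s,t]}\phi(X)+\int_s^t\ell\Big)^2\Bigm|\cY_s\Big]&\le K_L\,\phi(X(s))^2&&\text{if }t-s\le L,\label{m2}\\
\E[\phi(X(t))\mid\cY_s]&\le K\big(e^{-\beta(t-s)}\phi(X(s))+1\big),\label{m1}\\
\E\Big(\sup_{[s,t]}\phi(X)+\int_s^t\ell\Big)^{1+\delta}&\le K\phi(x)^{1+\delta}&&\text{if }t-s\le1.\label{md}
\end{align}
\end{lemma}

\begin{proof}
Put $U(t)=V(T-t,Z(t))-\uV(T-t)$. Let $\sigma\le\sigma'$ be stopping times in a common interval of length one. By \eqref{DP} and Proposition \ref{rel},
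\begin{equation}\label{super}
0\le U\le K\phi(X),\qquad \E\Big[\int_\sigma^{\sigma'}\ell+U(\sigma')\Bigm|\cY_\sigma\Big]\le U(\sigma)+K .
\end{equation}
This is the only consequence of optimality used below.

Work on an interval of small length $\tau$ starting at $s$, conditionally on $\cY_s$, and stop when $\phi(X)$ reaches a large level. By \eqref{super}, the expected remaining cost is at most $K\phi(X)$. The energy inequality \cite[Ch.~VI]{DM} therefore gives $\|\int\ell\|_2\le K\|\sup\phi\|_2<\infty$. By \eqref{gron}, $\|\sup\phi\|_2\le K(\phi(X(s))+\tau\|\int\ell\|_2)$. For small fixed $\tau$ the last term is absorbed. Removing the stopping and iterating gives \eqref{m2}.

For $s+1\le T$, \eqref{super} and \eqref{gron2} give $c\,\phi(X(s))+\E[U(s+1)\mid\cY_s]\le U(s)+K$. Therefore
\[
\E[U(s+1)\mid\cY_s]\le(1-c)U(s)+K,\qquad \phi(X(s))\le K(U(s)+1).
\]
Iteration proves \eqref{m1} when $t-s$ is an integer and $t\le T-1$. The remaining stretch has length at most two and is covered by \eqref{m2}.

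Write $\phi_s=\phi(X(s))$, and fix $L$ with $\E[\phi_{s+L}\mid\cY_s]\le\frac14\phi_s+K$. By H\"older's inequality and \eqref{m2}, for small $\delta$,
\[
\E[\phi_{s+L}^{1+\delta}\mid\cY_s]\le\big(\tfrac14\phi_s+K\big)^{1-\delta}\big(K_L\phi_s^2\big)^\delta\le\tfrac12\phi_s^{1+\delta}+K' .
\]
Iteration and \eqref{m2} give \eqref{md}.
\end{proof}

Ellipticity may degenerate as $\Sigma$ becomes singular. The next bound does not involve $\psi$, and so is unaffected by this.

\begin{lemma}\label{grad}
For all $T>0$, we have $|\nabla_xV(T,\cdot)|+|\kappa_T|\le K\rho^4$.
\end{lemma}

\begin{proof}
Changing the prior from $p$ to $p'$ is an equivalent change of measure. It preserves admissibility, and the cost is linear in the prior. Hence $\widetilde V=V(T,x,\cdot)-\uV(T)\ge0$ is concave. With $s=1/(\rho(x,p)|p'-p|)$, the point $p-s(p'-p)$ lies in the open simplex. So $\widetilde V(p)\ge\frac s{1+s}\widetilde V(p')$, and Proposition \ref{rel} yields
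\begin{equation}\label{Lipp}
V(T,x,p')-V(T,x,p)\le K\rho(x,p)^2|p'-p| .
\end{equation}

Fix $\e\in(0,1)$, and define
\[
\Delta=\sup\ \rho(x,p)^{-4}\big[V(T,x+\xi,p)-V(T,x,p)\big].
\]
The supremum is over $T\ge0$, $p$, and regular $x,x+\xi$ with $|\xi|\le\e$. It is finite by Proposition \ref{rel}. It suffices to show $\Delta\le K\e$.

Fix $T,x,\xi,p$. Write $\rho=\rho(x,p)$ and $\tau=c_0\rho^{-3}$, with $c_0\le1$ to be chosen. The constants $K$ below do not depend on $c_0$. If $\e>\tau$, the difference of values is at most $K\rho\le K\rho^4\e/c_0$. So assume $\e\le\tau$.

Let $(X,\pi,u)$ be optimal from $(x,p)$. Let $\sigma_0$ be the first time at which $|X-x|=1$ or $|\pi-p|=1/(2\rho)$, and put $\sigma=\sigma_0\wedge\tau\wedge T$. Up to $\sigma$ we have $\rho(X,\pi)\le3\rho$. By \eqref{sep} and \eqref{m2}, the event $\mathcal B=\{\sigma_0\le\tau\wedge T\}$ satisfies
\[
\PP(\mathcal B)\le\E|X(\sigma)-x|^2+4\rho^2\,\E|\pi(\sigma)-p|^2\le K\tau\rho^3=Kc_0 .
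\]

On $[0,\sigma]$ put $X'=X+(1-t/\tau)\xi$. Let $\pi'$ start at $p$ and solve the second equation of \eqref{sep} with $X'$ in place of $X$, driven by
\[
d\widehat\bW'=d\widehat\bW+(\theta,0)dt,\qquad \theta=-\xi/\tau+a_\pi(X)-a_{\pi'}(X').
\]
This locally Lipschitz equation preserves the simplex. By construction, $(X',\pi',u,\widehat\bW')$ solves \eqref{sep} from $(x+\xi,p)$.

We have $|\theta|\le K(\e/\tau+\sqrt\rho\,|\pi'-\pi|)$, so $\int_0^\sigma|\theta|^2\le K$ pathwise. The drift of $\pi'-\pi$ is bounded by $K\rho|\pi'-\pi|+K\sqrt\rho\,\e/\tau$. Its diffusion coefficient is bounded by $K\sqrt\rho\,|\pi'-\pi|+K\e$. Since $\tau\rho\le1$, the Burkholder and Gronwall inequalities give
\[
\Big\|\sup_{[0,\sigma]}|\pi'-\pi|\Big\|_4\le K\sqrt\rho\,\e,\qquad
\Big\|\Big(\int_0^\sigma|\theta|^2\Big)^{1/2}\Big\|_4\le\frac{K\e}{\sqrt\tau}.
\]
Let $\mathcal E$ be the Girsanov density that makes $\widehat\bW'$ Brownian up to $\sigma$. Then $\|\mathcal E\|_4\le K$ and $\|\mathcal E-1\|_2\le K\e/\sqrt\tau$.

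Put $F=\int_0^\sigma\ell+V(T-\sigma,X(\sigma),\pi(\sigma))-\uV(T)$, and define $F'$ in the same way from $(X',\pi',u)$. By \eqref{m2} and Proposition \ref{rel}, $\|F\|_2\le K\rho$. Outside $\mathcal B$, either $X'(\sigma)=X(\sigma)$ or $\sigma=T$. So \eqref{Lipp} gives
\[
F'-F\le K\Big(\e+\sup_{[0,\sigma]}|\pi'-\pi|\Big)\Big(\int_0^\sigma\ell+\rho^2\Big)+\Delta(3\rho)^41_{\mathcal B}.
\]
Applying \eqref{DP} to both solutions, we find
\begin{align*}
V(T,x+\xi,p)-V(T,x,p)&\le\E[(\mathcal E-1)F]+\E[\mathcal E(F'-F)]\\
&\le K\rho^{5/2}\e/\sqrt{c_0}+K\sqrt{c_0}\,\Delta\rho^4 .
\end{align*}
Choose $c_0$ with $K\sqrt{c_0}\le1/2$. Taking the supremum gives $\Delta\le K\e/c_0+\Delta/2$, as required.
\end{proof}

\subsection{The Ergodic Bellman Equation}

\begin{theorem}\label{value}
Suppose (A1)--(A3) hold. There are $\gamma\in\R$ and a smooth $h$ on $\cO$ such that
\begin{equation}\label{expand}
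|V(T,z)-\gamma T-h(z)|\le Ke^{-\beta T}\phi(z),\qquad T\ge0,\ z\in\cO .
\end{equation}
Moreover $\cL h+\cH(z,\nabla h)=\gamma$, $-K\le h\le K\phi$, and $\kappa_\infty:=\kappa^h$ satisfies $|\kappa_\infty|\le K\rho^4$.
\end{theorem}

\begin{proof}
Fix $s\ge0$ and put $w_T=V(T+s,\cdot)-V(T,\cdot)$. All constants below are independent of $s$. Let $\mathsf P^1_r$ and $\mathsf P^2_r$ be the transition kernels from time $0$ to time $r$ of the optimal $Z$ for the horizons $T+r$ and $T+r+s$. By \eqref{DP},
\begin{equation}\label{sand}
\mathsf P^2_rw_T\le w_{T+r}\le\mathsf P^1_rw_T .
\end{equation}
By \eqref{m1}, we can fix $r=L\ge2$ so that $\mathsf P_L^k\phi\le\frac12\phi+K_5$ for $k=1,2$. Let $T\ge1$. By Lemmas \ref{mom} and \ref{grad} and Corollary \ref{minor}, all the measures $\mathsf P^k_L(z,\cdot)$ with $\phi(z)\le8K_5$ dominate a single measure of mass $\vartheta>0$.

Following \cite{HM}, put $\varsigma=\vartheta/(2K_5)$ and
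\[
\|w\|=\sup_{z,z'}\frac{w(z)-w(z')}{2+\varsigma\phi(z)+\varsigma\phi(z')}=\min_{a\in\R}\ \sup_z\frac{|w(z)-a|}{1+\varsigma\phi(z)} .
\]
Suppose $|w|\le1+\varsigma\phi$, and write $q=\phi(z)+\phi(z')$. Then
\[
\mathsf P^1_Lw(z)-\mathsf P^2_Lw(z')\le
\begin{cases}
2+\frac34\varsigma q,&q\ge8K_5,\\
2-\vartheta+\frac12\varsigma q,&q<8K_5.
\end{cases}
\]
In the second case the common measure has been cancelled. Both bounds are at most $(1-c)(2+\varsigma q)$. So \eqref{sand} gives $\|w_{T+L}\|\le(1-c)\|w_T\|$. Proposition \ref{rel} bounds $\|w_T\|$ uniformly, and hence $\|w_T\|\le Ke^{-\beta T}$.

Fix $z_0\in\cO$. The last estimate shows that $V(T,\cdot)-V(T,z_0)$ converges, with error at most $Ke^{-\beta T}\phi$. Together with \eqref{sand} and \eqref{m1}, it also gives $|w_{T+r}(z_0)-w_T(z_0)|\le Ke^{-\beta T}$ for every $r\ge0$. Thus $V(T+s,z_0)-V(T,z_0)$ converges at this rate, uniformly in $s$. The limit is nonnegative and additive in $s$, so it equals $\gamma s$ for some $\gamma$. Therefore $V(T,z_0)-\gamma T$ converges at the same rate, and \eqref{expand} follows.

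By (E1), the derivatives converge locally uniformly, which gives the equation for $h$. The bounds follow from Proposition \ref{rel} and Lemma \ref{grad}.
\end{proof}

\section{Strong Turnpike Property}\label{sec4}

Assume (A1)--(A3) and fix an initial pair. From now on, $K$ may depend on it.

Since $\gamma T+h-\inf h$ is a nonnegative solution of \eqref{HJB}, the closed-loop construction in Theorem \ref{finite} applies to $\kappa_\infty$. It yields a process $(\alpha_\infty,X_\infty,\pi_\infty)$ on $[0,\infty)$, with the admissible control
\[
u_\infty(t)=\kappa_\infty(X_\infty(t),\pi_\infty(t)).
\]
It also shows that \eqref{DP} holds with $\gamma T+h$ and $\kappa_\infty$ in place of $V$ and $\kappa$. In particular, every controlled solution satisfies
\begin{equation}\label{DPh}
\E\Big[\int_0^t(\ell-\gamma)+h(Z(t))\Big]=h(z)+\E\int_0^t|u-\kappa_\infty|_\pi^2 .
\end{equation}
The limit process satisfies \eqref{super} with $U=h(Z_\infty)-\inf h$, so Lemma \ref{mom} holds for it as well.

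\begin{theorem}\label{main}
Suppose (A1)--(A3) hold, and fix an initial pair. There are $K,\beta>0$, independent of $s,t,T$, with the following properties.

{\rm(i)} For every $T$, the optimal system and the limit system can be realized on one probability space, with the same $(\alpha(0),\mathsf N)$ and each with its own Brownian motions, so that \eqref{STP} holds and
\begin{equation}\label{agree}
\PP\big((\alpha_T,Z_T)=(\alpha_\infty,Z_\infty)\text{ on }[0,t]\big)\ge1-Ke^{-\beta(T-t)},\qquad 0\le t\le T .
\end{equation}

{\rm(ii)} The Markov process $Z_\infty$ has a unique invariant law. Its stationary version $Z_*$ satisfies
\[
\big\|\mathrm{Law}(Z_T|_{[s,t]})-\mathrm{Law}(Z_*|_{[s,t]})\big\|_{\rm TV}\le K\big(e^{-\beta s}+e^{-\beta(T-t)}\big),\qquad0\le s\le t\le T .
\]
\end{theorem}

\begin{proof}
Write $(\alpha,X,\pi,u)$ for the optimal system with horizon $T$, and put $w=u-\kappa_\infty(X,\pi)$.

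\emph{Step 1: the feedback error.} Let $E_T=V(T,\cdot)-\gamma T-h$. Comparing \eqref{DPh} with \eqref{DP}, and using \eqref{expand} and \eqref{m1}, we get
\begin{equation}\label{w}
c\,\E\int_0^t|w|^2\le E_T(z)-\E E_{T-t}(Z(t))\le Ke^{-\beta(T-t)} .
\end{equation}
Also $|w|\le K\rho(X,\pi)^4$.

\emph{Step 2: rotating the agents.} Absorbing $\bB w$ into the noise would change the filter. We cancel that change by a rotation. Apply Lemma \ref{rot} at $X(t)$ with $y_j=-a_j(X)\cdot\bB w$. This gives progressive processes $\Xi,\eta$ such that
\begin{equation}\label{orth}
\theta:=(\bB w+X\Xi,\ \eta)\quad\text{satisfies}\quad(H_j-H_\pi)(X)\cdot\theta=0\quad\text{for all }j .
\end{equation}
Solve $\dot O=\Xi O$ with $O(0)=I$, so that $O(t)\in\mathcal G$. Define
\[
X'=XO,\qquad dW'=\big(dW+(\bB w+X\Xi)dt\big)O,\qquad dW'^{\,0}=dW^0+\eta\,dt,
\]
and let $\bW'=(W',W'^{\,0})$. By equivariance,
\[
dX'=\big(a_\alpha(X')+\bB\kappa_\infty(X',\pi)\big)dt+dW' .
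\]
By \eqref{orth},
\[
(H_j-H_\pi)(X')\cdot\big(d\bW'+(H_\alpha-H_\pi)(X')dt\big)=(H_j-H_\pi)(X)\cdot d\widehat\bW .
\]
Finally, $X'$ and $X$ have the same mean and covariance, and hence the same jump rates. Thus $(\alpha,X',\pi)$ solves the closed-loop equations of the \emph{limit} system, driven by $(\alpha(0),\mathsf N,\bW')$.

\emph{Step 3: the correction is small.} We claim that
\begin{equation}\label{small}
\E\Big[1\wedge\int_0^t\big(|\theta|^2+|\Xi|\big)\Big]\le Ke^{-\beta(T-t)} .
\end{equation}
Lemma \ref{rot} and the bound on $w$ give
\begin{equation}\label{thb}
|\theta|^2+|\Xi|\le K\big(|w|^2\phi+|w|\phi^{1/2}\big)\psi\le K|w|^{2/5}\rho^8\psi .
\end{equation}

First consider $\rho$. Let $y=1/\pi_j$, and take $\delta$ from Lemma \ref{mom}. By \eqref{ydrift}, concavity and Young's inequality, the drift of $y^\delta$ is at most $-y^\delta+K\phi^{1+\delta}$. So \eqref{md} gives $\E y(t)^\delta\le K$. For $0\le s\le T$ and $R\ge1$, let
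\[
\mathcal B=\big\{\rho(X,\pi)\le R\text{ on }[s-1,s+1]\cap[0,T]\big\}.
\]
Optional stopping for $y^\delta$, together with \eqref{md}, gives $\PP(\mathcal B^c)\le KR^{-\delta}$.

Next consider $\psi$. Let $t\in I=[s,s+1]\cap[0,T]$. On $\mathcal B$ the drift of $X$ is bounded by $M=KR^4\ge1$. Put $t_0=(t-M^{-2})^+$. On $[t_0,t]$, replace the drift of $X$ by zero whenever its norm exceeds $M$. The new process agrees with $X$ on $\mathcal B$. It is Brownian under an equivalent measure whose density has moments of every fixed real order bounded independently of $M$. H\"older's inequality gives
\[
\E\big[1_{\mathcal B}\psi(X(t))^{5/4}\big]\le K\Big(\E\,\psi\big(X(t_0)+W(t)-W(t_0)\big)^{4/3}\Big)^{15/16}\le KR^{10}.
\]
If $t_0>0$, the last step is Lemma \ref{bdry}(i). If $t_0=0$, we use $\sup_{t\le1}\E\psi(x+W(t))^{4/3}<\infty$. This follows from H\"older's inequality and Lemma \ref{bdry}(i) with $q=7/5$, since $\psi$ is bounded on a ball around $x$ which $x+W(t)$ misses with probability at most $Ke^{-c/t}$.

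Now \eqref{thb}, \eqref{w} and H\"older's inequality with exponents $5$ and $5/4$ yield
\[
\E\Big[1\wedge\int_I\big(|\theta|^2+|\Xi|\big)\Big]\le KR^{-\delta}+KR^{16}e^{-\beta(T-s)/5}.
\]
Take $R=e^{\beta(T-s)/160}$ and sum over the integers $s\in[0,t]$. This proves \eqref{small} with a smaller $\beta$.

\emph{Step 4: the coupling.} Enlarge $\mathbb F$ initially by $(\alpha(0),\mathsf N)$. Then $\bW$ is still Brownian. For $\e\in(0,1]$, switch $\theta$ off at time $t$, or earlier if $\int|\theta|^2$ reaches $\e$. By the theorems of Girsanov and L\'evy, the corresponding modification of $\bW'$ is Brownian under a new measure. Under that measure it is independent of $(\alpha(0),\mathsf N)$, whose law is unchanged. By Pinsker's inequality, the new measure is within $\sqrt\e$ of $\PP$ in total variation.

Let $\Delta_t$ be the total variation distance between the laws of
\[
\big(\alpha(0),\mathsf N,(\alpha,X',\pi)|_{[0,t]}\big)\quad\text{and}\quad
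\big(\alpha(0),\mathsf N,(\alpha_\infty,X_\infty,\pi_\infty)|_{[0,t]}\big).
\]
Step 2 and pathwise uniqueness give $\Delta_t\le\sqrt\e+\PP(\int_0^t|\theta|^2\ge\e)$. Take $\e=e^{-\beta(T-t)/2}$. By \eqref{small}, after decreasing $\beta$, we have $\Delta_t\le Ke^{-\beta(T-t)}$.

Give the two systems the same $(\alpha(0),\mathsf N)$. As long as the above paths agree up to an integer time $l$, couple the conditional laws of their next unit segments maximally. After a disagreement, continue them conditionally independently. The probability of a first disagreement in $(l,l+1]$ is at most $\Delta_l+\Delta_{(l+1)\wedge T}$. Then sample the remaining variables of each system from their conditional laws. The event $\mathcal C_t$ that the paths agree on $[0,t]$ satisfies $\PP(\mathcal C_t^c)\le Ke^{-\beta(T-t)}$ for every $t\le T$. Since $(X',\pi)$ and $(X,\pi)$ give the same $Z$, this proves \eqref{agree}.

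\emph{Step 5: the mean-square estimate.} Put $\zeta_t=1_{\mathcal C_t^c}+1\wedge\int_0^t|\Xi|$. Then $\zeta_t\le2$ and $\E\zeta_t\le Ke^{-\beta(T-t)}$. On $\mathcal C_t$ and up to time $t$, we have $X_\infty=XO$, $u_\infty=(u-w)O$ and $|O-I|\le K\zeta_t$. Hence, almost surely on $[0,t]$,
\[
|X-X_\infty|\le K\zeta_t(|X|+|X_\infty|),\qquad |u-u_\infty|\le|w|+K\zeta_t(|u|+|u_\infty|).
\]
Apply H\"older's inequality, \eqref{md} for both systems, and \eqref{w}. With a smaller $\beta$,
\[
\E|X(t)-X_\infty(t)|^2+\E\int_{(t-1)^+}^t|u-u_\infty|^2\le Ke^{-\beta(T-t)} .
\]
Summing the integrals over $t,t-1,\dots$ gives \eqref{STP}.

\emph{Step 6: stationarity.} As in the proof of Theorem \ref{value}, the time-$L$ kernel of $Z_\infty$ satisfies $\mathsf P_L\phi\le\frac12\phi+K_5$ and a minorization on $\{\phi\le8K_5\}$. By Harris' theorem \cite{HM}, it has a unique invariant law, which attracts the law of $Z_\infty(lL)$ geometrically in total variation. By uniqueness, this law is invariant for the whole semigroup. The Markov property shows that $Z_\infty|_{[s,\infty)}$ is within $Ke^{-\beta s}$ of $Z_*|_{[s,\infty)}$ in total variation. Together with \eqref{agree}, this proves (ii).
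\end{proof}

It remains to identify the optimality of the limit control and to examine the need for (A2).

\begin{proposition}\label{nec}
Suppose (A1) and (A3) hold.

{\rm(i)} Under (A2), $0\le J_T(x,p;u_\infty)-V(T,x,p)\le K$ for all $T$. Hence $u_\infty$ minimizes $\liminf_{T\to\infty}J_T/T$, and the minimum is $\gamma$.

{\rm(ii)} If the rates are constant, the following are equivalent: condition (A2); the expansion \eqref{expand}; and $\liminf_{T\to\infty}V(T,x,p)/T<\infty$ for some initial pair.
\end{proposition}

\begin{proof}
(i) By \eqref{DPh}, $J_T(x,p;u_\infty)\le\gamma T+h(z)-\inf h$. Compare this with \eqref{expand}.

(ii) We only need to show that the last property implies (A2). Let $u$ be admissible. Subtract from $X$ and $u$ their conditional expectations given $(\alpha(0),\mathsf N)$. The differences are $\mathbb F$-adapted, and satisfy $d\widetilde X=(\bA_\alpha\widetilde X+\bB\widetilde u)dt+dW$ with $\widetilde X(0)=0$. Let $P_k(t,i)$ solve the full-information Riccati equations
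\[
\dot P_k(i)=\sum_j\lambda_{ij}P_k(j)+P_k(i)A_k(i)+A_k(i)^\top P_k(i)+I-P_k(i)B_kB_k^\top P_k(i),\qquad P_k(0,i)=0 .
\]
These matrices are nondecreasing in $t$ and positive definite for $t>0$. By \eqref{coer} and completion of the square,
\[
J_T\ge c\,\E\int_0^T\big(|\widetilde X|^2+|\widetilde u|^2\big)dt\ge c\int_0^T\E\big[(N-1)\tr P_1+\tr P_2\big](T-t,\alpha(t))\,dt .
\]
Since $\PP(\alpha(t)=i)$ is bounded below, $\liminf V/T<\infty$ forces $P_k$ to be bounded. Its limit solves the algebraic Riccati equation. Then (A2) holds with this limit and $\Theta_k(i)=-B_k^\top P_k(i)$.
\end{proof}

\begin{example}
Let each agent drive a scalar plant through a noisy actuator whose gain switches, unobserved, between two values $\mathsf b_1\ne\mathsf b_2$:
\[
A(i)=\begin{pmatrix}\mathsf a&\mathsf b_i\\0&-1\end{pmatrix},\qquad B=\binom01,\qquad d=0 .
\]
This includes actuator failure ($\mathsf b_2=0$) and reversal of the control direction ($\mathsf b_2=-\mathsf b_1$). The planner learns the gain faster by moving the actuators further, at a cost. Here $A(1)-A(2)$ is not symmetric and $A(1)B\ne A(2)B$. So (A3) holds for every $N\ge5$ and all $\bar A,\bar B,b$, and Theorem \ref{main} applies whenever (A1) and (A2) hold.
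\end{example}

\section{Concluding Remarks}\label{sec5}

For the finite populations considered here, the strong turnpike property survives when the regime must be learned. With constant rates, and given (A1) and (A3), it needs only the stabilizability condition of the observed problem. The symmetry of the population makes the dual control problem elliptic, and it also provides the coupling.

Four questions are left open. The first is whether $K$ and $\beta$ can be chosen independently of $N$ when errors are measured per agent. The second is whether \eqref{STP} holds with identical Brownian motions. The third concerns regimes that differ by symmetric drift matrices, with no external signal, where the reduced equation remains degenerate. The fourth concerns regime-dependent input matrices, where the control enters the diffusion coefficient of the filter.

\end{document}
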